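# The price of monotonicity in perfect sampling of two-rowed contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kijima and Matsui obtained a perfect sampler for $2\times n$ contingency tables by deleting from the Dyer–Greenhill chain all moves between non-adjacent columns. We ask whether this deletion was forced, and how fast a monotone sampler can be. We consider samplers that act on one pair of columns per step. The pair is chosen without looking at the table, and its update preserves the uniform distribution and connects all fillings of the pair. Any partial order with a least element is allowed.

We show that a connected graph of column pairs supports a monotone sampler if and only if it is a path or some column sum is at least both row sums. For heat-bath updates, the best worst-case expected coalescence time in this class is $\Theta(n^3\log n)$. The lower bound holds for equal column sums and balanced row sums, under every schedule of pairs. The upper bound holds for all margins. It comes from a new update function for the Kijima–Matsui chain with sorted columns, and removes the table total $N$ from their bound $O(n^3\log N)$.

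## 1 Introduction

Coupling from the past (CFTP) [3] turns a Markov chain into an exact sampler. It is practical when the chain is monotone, since two extreme trajectories then control all the others. A chain that is not monotone can sometimes be made so by discarding moves.

The thesis [1], whose third chapter corresponds to the paper of Kijima and Matsui [2], does this for two-rowed tables. Dyer and Greenhill [4] resample an arbitrary pair of columns and prove mixing in $O(n^2\log N)$ steps. In [1, 2] only adjacent pairs are kept, and tables are ordered by cumulative sums. With the columns sorted, the expected coalescence time is $O(n^3\log N)$. The experiments in [1, Appendix B] do show growth linear in $\log N$.

**Table 1.1.** Work on heat-bath updates of pairs.

| Year | Authors | Setting | Steps |
|---|---|---|---|
| 2000 | Dyer and Greenhill [4] | all pairs, all margins | mixing $O(n^2\log N)$ |
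| 2003 | Kijima and Matsui [2] | adjacent pairs, sorted columns | coalescence $O(n^3\log N)$ |
| 2004 | Wilson [5] | adjacent pairs, column sums 1, balanced rows | mixing and coalescence $\Theta(n^3\log n)$ |
| 2005 | Randall and Winkler [6] | adjacent pairs, continuous simplex | mixing $\Theta(n^3\log n)$ |
| 2020 | Caputo, Labbé and Lacoin [7] | adjacent pairs, continuous simplex | cutoff |

Could a cleverer partial order keep more of the pairs, and so give a faster sampler? We are not aware of earlier work on this question. We answer it for the class of samplers described in the abstract and defined in Section 3.1.

1. Unless one column sum is at least both row sums, the pairs must form a path, whatever the order (Theorem 3.1).
2. For equal column sums and balanced row sums, monotone heat-bath updates of pairs need $\Omega(n^3\log n)$ steps to coalesce, under any schedule (Theorem 3.2). Heat-bath updates of up to $q\le n/4$ columns need $\Omega(n^3/q^3)$ steps (Theorem 3.3).
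3. For all margins, the adjacent chain with sorted columns has a monotone update function with expected coalescence time $O(n^3\log n)$ (Theorem 4.1). In particular its mixing time is $O(n^3\log n)$, independently of $N$.

These results concern monotone CFTP. Exact samplers based on other principles exist, such as Dyer's for a fixed number of rows [8] and a recently announced one for arbitrary margins [9]. Our lower bounds do not apply to them.

The first result has to exclude all partial orders at once. An order-preserving map of a finite poset with a least element has a fixed point, as in Tarski's theorem [10]. The transition matrix of a random such map therefore has trace at least one. If the graph is not a path, we build from its updates a matrix with trace less than one. The sign comes from the negative dependence of log-concave variables given their sum, which goes back to Efron [11].

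The second result combines Wilson's sine statistic [5] with a quadratic potential of the kind used for the overhang problem [12]. The update function in the third is Broder's minimum-label coupling [13]. Related monotone couplings that make nearby states merge appear in [7, 14]. What is new in the third result is the analysis for column sums of arbitrarily many different magnitudes.

Section 2 collects known results on convergence and a counting lemma. Section 3 determines the monotone graphs and proves the lower bounds. Section 4 gives the new sampler, and Section 5 concludes.

## 2 Known results and preliminaries

### 2.1 The adjacent chain

The row sums $r_1,r_2$ and column sums $s_1,\dots,s_n$ are positive integers with total $N$. Put $r=\min(r_1,r_2)$. We identify a table with its first row, so the state space is
$$\Xi=\{x\in\mathbb Z^n: 0\le x_j\le s_j,\ x_1+\dots+x_n=r_1\}.$$
Let $\pi$ be the uniform distribution on $\Xi$. For a set $B$ of columns, write $x(B)=\sum_{j\in B}x_j$ and $s(B)=\sum_{j\in B}s_j$.

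The *$B$-fibre* of $x$ is the set of tables that agree with $x$ outside $B$. The heat-bath matrix $H_B$ moves $x$ to a uniform point of this fibre. It is an orthogonal projection in $L^2(\pi)$.

Define heights $h_k(x)=x_1+\dots+x_k$, and write $x\succeq y$ if $h_k(x)\ge h_k(y)$ for all $k$. Filling the first row greedily from the left gives the greatest table, and filling it from the right gives the least.

The *adjacent chain* applies $H_{\{k,k+1\}}$ for a uniform $k\in\{1,\dots,n-1\}$. This redraws $h_k$ uniformly from the integer interval $I_k(x)=[a_k(x),b_k(x)]$, where
$$a_k=\max(h_{k-1},\,h_{k+1}-s_{k+1}),\qquad b_k=\min(h_{k-1}+s_k,\,h_{k+1}).\tag{2.1}$$
Both endpoints are increasing for $\succeq$. In the continuous-time version, each $k$ is updated at rate one.

**Condition 2.1.** $s_1\ge s_2\ge\dots\ge s_n$.

**Theorem 2.1** ([1, (3.4)], [2]). Under Condition 2.1, continuous-time adjacent chains started at $x$ and $y$ can be coupled so that
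$$\mathbb E\|X_t-Y_t\|_1\le \tfrac n2\,e^{-t/n^2}\|x-y\|_1 .$$

The cited inequality is a contraction by $1-1/(n(n-1)^2)$ per step, in a path metric where each unit transfer has length between $1$ and $n/2$. The form above follows directly.

### 2.2 Censoring and coupling from the past

By (2.1) the heights form a monotone spin system, so the censoring inequality applies.

**Theorem 2.2** (Peres and Winkler [15]). Start the adjacent chain at the greatest or the least table. Suppress some of its updates, by a rule depending only on the time and on $k$. This does not decrease the total variation distance to $\pi$ at any time.

The *coalescence time* $T_*$ is the least number of updates whose composition is a constant map. For independent identically distributed updates, it has the same law forwards and backwards in time [3].

**Theorem 2.3** (read-once CFTP, Wilson [16]). Let $F_1,F_2,\dots$ be independent identically distributed random maps that preserve $\pi$ and are constant with positive probability. Let $i<j$ be the first two indices of constant maps. Then the value of $F_{j-1}\circ\dots\circ F_i$ has law $\pi$.

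### 2.3 Counting fillings

Let $W_Q(m)$ count the fillings of the first row of the columns in $Q$ with total $m$. This sequence is a convolution of indicators of intervals. Hence it is symmetric and log-concave, with support $[0,s(Q)]$.

Call $m$ *strict* for a sequence $w$ if $w(m)^2>w(m-1)w(m+1)$. If $w$ is log-concave and supported on an interval, its successive ratios are nonincreasing, so
$$w(\alpha)w(\beta)-w(\alpha-1)w(\beta+1)\ge0\qquad(\alpha\le\beta).\tag{2.2}$$
The inequality is strict if $\alpha$ and $\beta$ lie in the support and one of them is strict.

The entry $x_j$ ranges over an interval of length $R_j=\min(s_j,\,N-s_j,\,r)$.

**Lemma 2.4.** Let $Q$ be a nonempty set of columns, and let $s^*=\max_{j\in Q}s_j$.

1. $(m+1)W_Q(m+1)\le(m+|Q|)W_Q(m)$ for all $m\ge0$.
2. Every $m\in[0,\,s(Q)-s^*]$ is strict for $W_Q$.
3. $\pi(x_j=v)\le 2n/R_j$ for all $j$ and $v$.

*Proof.* (1) The left side is the sum of $\sum_j y_j$ over fillings $y$ of total $m+1$. Substituting $y=x+e_j$ turns it into the sum of $\sum_{j:x_j<s_j}(x_j+1)$ over fillings $x$ of total $m$. Each such term is at most $m+|Q|$.

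(2) For $w=U*V$, the Cauchy–Binet formula expresses $w(m)^2-w(m-1)w(m+1)$ as
$$\sum_{y\le z}\big[U(y)U(z)-U(y-1)U(z+1)\big]\big[V(m-z)V(m-y)-V(m-z-1)V(m-y+1)\big].$$
For log-concave $U$ and $V$, all terms are nonnegative by (2.2). The terms with $y=z$ show that a sum of strict points of $U$ and $V$ is strict for $w$. For a single column, $0$ and $s_j$ are strict. Hence $s(A)$ is strict for $W_{Q'}$ whenever $A\subseteq Q'$.

Now let $U$ be the indicator of $[0,s^*]$, and let $V=W_{Q'}$, where $Q'$ is $Q$ without one largest column. Partial sums over $Q'$ have gaps at most $s^*$. So for $m\in[0,s(Q')]$ there is a strict point $p\in[m-s^*,m]$ of $V$. The term with $y=0$ and $z=m-p$ is positive.

(3) Let $W$ count the fillings of the other $\ell=n-1$ columns. The law of $u=r_1-x_j$ is proportional to $W(u)$ on an interval $[u_0,u_0+R_j]$. By the symmetry of $W$, we may assume that the value in question is $u_0+d$ with $d\ge R_j/2$. Part 1 gives, for $0\le i\le d$,
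$$W(u_0+i)\ge W(u_0+d)\binom{i+\ell-1}{\ell-1}\Big/\binom{d+\ell-1}{\ell-1}.$$
The right sides sum to $W(u_0+d)(d+\ell)/\ell$. The probability is therefore at most $\ell/(d+\ell)\le2n/R_j$. ∎

## 3 Monotone samplers with arbitrary column pairs

### 3.1 The class of sampling algorithms

Let $B$ be a set of at least two columns. A *$B$-update* is a random map $\phi:\Xi\to\Xi$ that changes no column outside $B$, and whose transition matrix preserves $\pi$ and is irreducible on every $B$-fibre. It is a *heat-bath update* if that matrix is $H_B$. The definition also covers the usual $\pm1$ moves on a pair.

A *monotone scheme* consists of:

- a family $\mathcal B$ of column sets that forms a connected hypergraph on all $n$ columns;
- an arbitrary partial order on $\Xi$ with a least element;
- for each $B\in\mathcal B$, a $B$-update whose realizations all preserve the order.

This is monotonicity of the update function, as in [1, 3], and is called realizable monotonicity in [17]. A sampler applies independent updates along a sequence of members of $\mathcal B$. The sequence may be fixed, or random and independent of the updates.

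Call column $j$ *dominant* if $s_j\ge\max(r_1,r_2)$.

**Theorem 3.1.** Let $G$ be a connected graph on $n\ge3$ columns. There is a monotone scheme on the edges of $G$ if and only if $G$ is a path or some column is dominant. In both cases one can use heat-bath updates and an order with least and greatest elements.

The lower bounds use the following margins. No column is dominant for them when $n\ge3$.

**Condition 3.1.** All column sums equal some $s\ge1$, and $r_1=s\lfloor n/2\rfloor$.

**Theorem 3.2.** Under Condition 3.1, consider a monotone scheme of heat-bath updates of pairs. Along any sequence of $T\le n^3\ln n/520$ pairs, the updates coalesce with probability $O(n^{-1/2})$. The implied constant is absolute.

**Theorem 3.3.** Under Condition 3.1, consider a monotone scheme of heat-bath updates of at most $q$ columns each, where $n\ge4q$. Along any sequence of $T$ sets, the updates coalesce with probability at most $16\,(q^3T/n^3)^{1/2}$.

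By conditioning, it suffices to prove both bounds for fixed sequences.

### 3.2 Monotonicity of the Markov chain

Call a set of columns *connected* if it is the union of a connected subfamily of $\mathcal B$.

**Lemma 3.4.** In a monotone scheme, $\operatorname{tr}(H_{S_1}H_{S_2}H_{S_3})\ge1$ for all connected sets $S_1,S_2,S_3$.

*Proof.* Let $\mathcal K$ be the convex hull of the transition matrices of the order-preserving maps of $\Xi$. It is compact, is closed under multiplication, and contains the identity.

The iterates of the least element under an order-preserving map increase, so they reach a fixed point. The trace of the matrix of a map is its number of fixed points. Thus every matrix in $\mathcal K$ has trace at least one.

It remains to show that $H_S\in\mathcal K$ for connected $S$. The updates inside $S$ can transfer a unit from any nonempty column $i$ to any non-full column $j$ of $S$. This follows by induction on the length of a path from $i$ to $j$, with next column $l$. If $l$ is not full, transfer from $i$ to $l$ and then from $l$ to $j$. If $l$ is full, make these two transfers in the opposite order.

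So the average of the identity and the matrices of the updates inside $S$ is irreducible and aperiodic on every $S$-fibre. It preserves $\pi$ and lies in $\mathcal K$. Its powers converge to $H_S$. ∎

The next lemma is the key to Theorem 3.1.

**Lemma 3.5.** Suppose that no column is dominant. Let $A_1,A_2,A_3$ be disjoint nonempty sets of columns, with complements $S_1,S_2,S_3$. Then $\operatorname{tr}(H_{S_1}H_{S_2}H_{S_3})<1$.

*Proof.* Exchange the rows if necessary, so that $r_1=r$. The hypothesis then reads
$$r+1\le N-s_j\quad\text{for every column }j.\tag{3.1}$$
Let $Z_i=x(A_i)$, whose largest value is $m_i=\min(s(A_i),r)$. The trace of a product of three symmetric matrices does not depend on their order. We may therefore assume $m_1\ge m_2\ge m_3$.

*Reduction to the sums.* Let $P_i$ be conditional expectation given $Z_i$. Given $Z_i$, the entries in $A_i$ are independent of the other entries. Hence $H_{S_i}H_{S_j}=P_iH_{S_j}$ for $i\ne j$. Taking adjoints and exchanging $i$ and $j$ gives also $H_{S_i}H_{S_j}=H_{S_i}P_j$. Since $P_iH_{S_i}=P_i$, these identities yield $H_{S_i}H_{S_j}=P_iP_j$. All the matrices are projections, so the trace in question equals $\operatorname{tr}(P_1P_2P_3)$.

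Modulo constants, the functions of $Z_i$ have the basis $\mathbf 1\{Z_i\ge t\}$, where $\min Z_i<t\le m_i$. In these bases, $P_i$ maps functions of $Z_j$ to functions of $Z_i$ by the matrix $-K_{ij}$, where
$$K_{ij}(t,u)=\pi(Z_j\ge u\mid Z_i=t-1)-\pi(Z_j\ge u\mid Z_i=t).$$
The constants contribute $1$ to the trace. Therefore
$$\operatorname{tr}(P_1P_2P_3)=1-\sum_{t_1,t_2,t_3}K_{12}(t_1,t_2)\,K_{23}(t_2,t_3)\,K_{31}(t_3,t_1).\tag{3.2}$$

*Signs of the entries.* Let $Q$ be the complement of $A_i\cup A_j$, and put $w=W_Q$. Up to a positive factor, $K_{ij}(t,u)$ equals
$$\sum_{y<u\le z}W_{A_j}(y)W_{A_j}(z)\big[w(\alpha)w(\beta)-w(\alpha-1)w(\beta+1)\big],$$
where $\alpha=r+1-t-z\le\beta=r-t-y$. By (2.2), every entry is nonnegative.

We claim that $K_{ij}(t,u)>0$ whenever $1\le t\le m_i$, $1\le u\le m_j$, and both of the following hold:

- (a) $\mu:=r+1-t-u$ lies in $[0,s(Q)]$;
- (b) $t=m_i$ or $t+m_j\ge r+1$.

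By (a), both $(t-1,u)$ and $(t,u-1)$ are possible values of $(Z_i,Z_j)$, so $t$ and $u$ are valid indices. Put $p=\max(0,\,r+1-t-s(A_j))$. By (b), either $p=0$ or $t=s(A_i)$. In both cases $p\le s(Q)-\max_{l\in Q}s_l$, using (3.1) in the second. So $p$ is strict for $w$ by Lemma 2.4(2).

Moreover $r+1-t-s(A_j)\le p\le\mu$. The term with $\alpha=p$ and $\beta=\mu$ thus has $y=u-1$ and $u\le z\le s(A_j)$. It is positive by (2.2), which proves the claim.

*A positive term in (3.2).* Take
$$t_1=\min(m_1,\,r+1-m_2),\qquad t_2=m_2,\qquad t_3=\min(m_3,\,r+1-m_1).$$
Condition (b) holds for each of the pairs $(1,2)$, $(2,3)$ and $(3,1)$. Since $m_1\ge m_2\ge m_3$, any two of the $t_i$ have sum at most $r+1$, so $\mu\ge0$. For the upper bound in (a) there are two cases.

1. Suppose $m_1+m_2\le r+1$. Then $t_i=m_i$ for all $i$, and $\mu\le\max(0,\,r+1-s(A_i)-s(A_j))\le s(Q)$.
2. Otherwise $t_1+t_2=r+1$. The three values of $\mu$ are $0$, $t_1-t_3\le s(A_1)$ and $t_2-t_3\le s(A_2)$. Each is at most the corresponding $s(Q)$.

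The sum in (3.2) is therefore positive. ∎

For example, when $s=(1,1,1)$ and $r_1=1$, the product of the three pair matrices has trace $7/8$.

*Proof of Theorem 3.1.* Suppose that $G$ is not a path. Then it is a cycle, or it has a spanning tree with at least three leaves. In either case there are three vertices, each of whose removal leaves $G$ connected. Apply Lemmas 3.4 and 3.5 to the complements of these three vertices. They show that a monotone scheme requires a dominant column.

Conversely, for a path one uses the order $\succeq$ along the path, as in [1, 2] or Lemma 4.2 below.

Suppose finally that column $j$ is dominant. Deleting $x_j$ is then a bijection from $\Xi$ onto $\prod_{i\ne j}[0,s_i]$, which we order coordinatewise. The heat-bath update of $\{i,j\}$ sets $x_i$ to a uniform value, the same for all tables, and so preserves the order.

For a pair $\{i,l\}$ avoiding $j$, let $c=x_i+x_l$. With $\lambda$ uniform in $[0,1)$, set
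$$x_i'=\big\lfloor(1-\lambda)\max(0,c-s_l)+\lambda(\min(c,s_i)+1)\big\rfloor,\qquad x_l'=c-x_i'.$$
This is a heat-bath update. When $c$ increases by one, $x_i'$ increases by zero or one. Hence both new entries are nondecreasing in $c$. ∎

**Remark.** The pair must be chosen without looking at the table for the theorem to hold. If all $s_j=1$, one can delete the $i$-th one from the left and then turn the $j$-th zero into a one, with $i$ and $j$ uniform. This rule preserves $\pi$ and $\succeq$, and it can change any pair of columns.

### 3.3 Running time of the algorithms

Put $\psi(k)=\sin(\pi k/n)$ and
$$f(x)=\frac1s\sum_{k=1}^{n-1}\psi(k)(x_k-x_{k+1}).$$
We first show that no schedule of adjacent pairs makes the mean of $f$ decay quickly.

**Lemma 3.6.** Assume Condition 3.1 and $n\ge4$. Start at the greatest table, and apply heat-bath updates to any fixed pairs $\{k_t,k_t+1\}$, $1\le t\le T$. Then
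$$\mathbb Ef(X_T)\ge\tfrac12\exp\big(-10\max(1,\,13T/n^3)\big).$$

*Proof.* Let $\mu_t(k)$ be the mean of $(x_k-x_{k+1})/s$ at time $t$. An update replaces the means of its two entries by their average. So $\mu_t$ is the law of the following killed walk. It starts at $k_0=\lfloor n/2\rfloor$, takes a fair $\pm1$ step at time $t$ if it is at $k_t$, and is killed at $0$ and $n$.

Let $\kappa=\cos(\pi/n)$. Define a second walk $\xi_t$ in the same way, but with step probabilities $\psi(k\pm1)/(2\kappa\psi(k))$. This walk is never killed. Let $\ell$ be its number of steps, and put $\beta_t=\Pr(\xi_{t-1}=k_t)$ and $L=\mathbb E\ell=\sum_t\beta_t$. Comparing path probabilities and using Jensen's inequality gives
$$\mathbb Ef(X_T)=\psi(k_0)\,\mathbb E\kappa^{\ell}\ge\tfrac12\kappa^L\ge\tfrac12e^{-10L/n^2}.\tag{3.3}$$

It remains to bound $L$. A step from $k$ has mean $d(k)=\tan(\pi/n)\cot(\pi k/n)$, which points towards $n/2$. The step changes $(\xi-n/2)^2$ by $1-2|k-n/2|\,|d(k)|$ on average. This square starts at its smallest possible value, so
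$$\sum_t 2\beta_t\,|k_t-n/2|\,|d(k_t)|\le L.$$
We use this bound when $|k_t-n/2|\ge n/4$. For the other times, $|d(k_t)|\le\tan(\pi/n)\le4/n$. Together these give $\sum_t\beta_t|d(k_t)|\le6L/n$.

Let $F_t(k)=\Pr(\xi_t\le k)$ and $\Phi_t=\sum_kF_t(k)(1-F_t(k))$, so that $0\le\Phi_t\le n/4$. At time $t$, the values of $F$ at $k_t-1$ and $k_t$ differ by $\beta_t$. They are both replaced by $v=F_{t-1}(k_t-1)+\beta_t(1-d)/2$, where $d=d(k_t)$. Expanding,
$$\Phi_t-\Phi_{t-1}=\tfrac12(1+d^2)\beta_t^2-(1-2v)\,d\,\beta_t\ge\tfrac12\beta_t^2-|d|\beta_t .$$
Thus $\sum_t\beta_t^2\le n/2+12L/n$. The Cauchy–Schwarz inequality gives $L^2\le T(n/2+12L/n)$, and hence $L\le\max(n^2,\,13T/n)$. Substitute this in (3.3). ∎

*Proof of Theorem 3.2.* By Theorem 3.1 the pairs form a path. Number the columns along it. Write $f(x)=\langle c,x\rangle/s$, where $c_j=\psi(j)-\psi(j-1)$ and $\|c\|_2^2\le10/n$.

We have $\mathbb E[f(X_T)\mid X_t]=\langle c^t,X_t\rangle/s$, where $c^T=c$ and $c^{t-1}$ is $c^t$ averaged over the $t$-th pair. The $t$-th increment of this martingale has variance at most
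$$\tfrac14\big(c^t_{k_t}-c^t_{k_t+1}\big)^2=\tfrac12\big(\|c^t\|_2^2-\|c^{t-1}\|_2^2\big).$$
Summing over $t$ gives $\operatorname{Var}f(X_T)\le5/n$ from every starting table.

From the greatest table for $\succeq$, Lemma 3.6 gives $\mathbb Ef(X_T)\ge\frac12e^{-10}n^{-1/4}$. From the least table, the means of the entries stay nondecreasing in $j$, so $\mathbb Ef(X_T)\le0$. By Chebyshev's inequality, the two trajectories agree at time $T$ with probability $O(n^{-1/2})$. ∎

For larger sets of columns, the trace argument still forces a layered structure.

**Lemma 3.7.** Suppose that no column is dominant, and that a monotone scheme has sets of size at most $q\le n/4$. Then there is an integer function $g$ on the columns that takes each value at most $2q$ times and varies by at most one on every $B\in\mathcal B$.

*Proof.* Consider the maximal proper connected sets. If $S$ is one of them, some $B\in\mathcal B$ meets both $S$ and its complement. Then $S\cup B$ contains all columns, so $|S|>n-q$.

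Any two distinct maximal sets therefore intersect. Their union is connected, so it contains all columns, and their complements are disjoint. By Lemmas 3.4 and 3.5 there are at most two maximal sets. They cover the columns, so there are exactly two, say $S_1$ and $S_2$.

Choose columns $a\notin S_1$ and $b\notin S_2$. A connected set containing both must contain all columns. In particular a shortest chain $B_1,\dots,B_d$ of successively intersecting sets from $a$ to $b$ covers all columns.

Let $g(j)$ be the distance from $a$ to $j$ in the hypergraph. It varies by at most one on each member of $\mathcal B$. By minimality of the chain, it takes only the values $i-1$ and $i$ on $B_i$. ∎

*Proof of Theorem 3.3.* Subtract an integer median from $g$, and put $\Gamma=\sum_j|g(j)|$. At most $2q(2i+1)$ columns have $|g|\le i$. Hence
$$\Gamma\ge\sum_{i\ge0}\big(n-2q(2i+1)\big)_+\ge\frac{n^2}{32q}.$$
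The function $\langle g,x\rangle/s$ has oscillation $\Gamma$ on $\Xi$. Start $X$ at a maximizer and $X'$ at a minimizer, and put $p^t=\mathbb E(X_t-X'_t)/s$.

Each update averages $p^t$ over a set $B$, which is an orthogonal projection. Thus $\sum_t\|p^t-p^{t-1}\|_2^2\le\|p^0\|_2^2\le n$. The increment is supported on $B$ and sums to zero, so
$$|\langle g,p^t-p^{t-1}\rangle|\le\tfrac12\sqrt q\,\|p^t-p^{t-1}\|_2 .$$
It follows that
$$\Gamma\,\Pr(X_T\ne X'_T)\ge\langle g,p^T\rangle\ge\Gamma-\tfrac12\sqrt{qTn}.$$
Dividing by $\Gamma$ proves the theorem. ∎

## 4 A perfect sampler whose step count does not depend on the total

### 4.1 Sampling algorithm

We keep the adjacent chain and change only its update function. Choose $k$ uniformly, and give the integers $0,\dots,r_1$ a uniformly random ranking. In every table $x$, replace $h_k$ by the first-ranked element of $I_k(x)$. This element is uniform on $I_k(x)$, so the transition matrix is unchanged. We call this the *ranking update*.

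**Algorithm 1** (with block length $T$).

- **Step 1.** Apply a fresh block of $T$ ranking updates to the greatest and least tables. Repeat until the two results agree, and call the common result $x$.
- **Step 2.** Apply a fresh block of $T$ ranking updates to the greatest table, the least table and $x$.
- **Step 3.** If the two extreme tables have coalesced, return the value that $x$ had before this block. Otherwise keep the new value of $x$ and go to Step 2.

The ranking is never generated in full. An update involves at most three intervals, and their endpoints cut their union into at most five pieces. The first-ranked elements of the pieces are independent and uniform. Their relative order is obtained by drawing the pieces without replacement, with probabilities proportional to their sizes. So an update takes $O(1)$ arithmetic operations and uniform draws, on integers of size $O(N)$.

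**Theorem 4.1.** The ranking update is monotone for $\succeq$. There is an absolute constant $C$ such that, under Condition 2.1, $\mathbb ET_*\le Cn^3\ln n$ for all margins and all $n\ge2$. With $T=\lceil2Cn^3\ln n\rceil$, Algorithm 1 returns an exactly uniform table after $O(n^3\log n)$ expected updates.

Condition 2.1 is arranged by sorting the columns. Together with Theorem 3.2, this shows that $\Theta(n^3\log n)$ is the best worst-case expected coalescence time of a monotone scheme of heat-bath updates of pairs.

### 4.2 Monotonicity of the Markov chain

**Lemma 4.2.** Let $x^-\preceq y\preceq x^+$, and put $D_k=(a_k+b_k)(x^+)-(a_k+b_k)(x^-)$. A ranking update at $k$ preserves the order. The new values of $h_k(x^-)$ and $h_k(x^+)$ differ with probability at most $D_k/|I_k(y)|$.

*Proof.* Write $I^\pm=[a^\pm,b^\pm]$ for the two intervals, and $v^\pm$ for their first-ranked elements. By (2.1), $a^-\le a^+$ and $b^-\le b^+$. If $v^->v^+$, then both elements lie in $I^-\cap I^+$. Each would then be ranked before the other, which is impossible.

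Suppose that the intervals meet. Then $v^-\ne v^+$ exactly when the first-ranked element of their union lies in their symmetric difference. The symmetric difference has $D_k$ elements, and the union contains $I_k(y)$.

If the intervals are disjoint, then $D_k\ge b^+-a^-+1\ge|I_k(y)|$, and the bound is trivial. ∎

### 4.3 Running time of the algorithm

We work in continuous time and assume Condition 2.1. Then $R_j=\min(s_j,r)$ for $j\ge2$, and $R_1\ge R_2\ge\dots\ge R_n$. Let $X_t^+$ and $X_t^-$ be the trajectories of the greatest and least tables under the same ranking updates. Let $D_k(t)$ be the corresponding quantity from Lemma 4.2.

The mean of $D_k(t)$ depends only on the two marginal laws. We may therefore estimate it with any coupling. The next lemma converts such an estimate into coalescence.

**Lemma 4.3.** Suppose that $\mathbb ED_k(u)\le\eta R_{k+1}$ for all $k$ and all $u\ge t_0$. Then
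$$\Pr\big(X^+_{t_0+t}\ne X^-_{t_0+t}\big)\le n\big(e^{-t}+2\sqrt{n\eta}\big).$$

*Proof.* Run a stationary chain $Y$ with the same updates. It stays between $X^-$ and $X^+$. Under $\pi$, the mean of $1/|I_k|$ is the probability that $h_k=a_k$. By Lemma 2.4(3),
$$\mathbb E\frac1{|I_k(Y_u)|}\le\pi(x_k=0)+\pi(x_{k+1}=s_{k+1})\le\frac{4n}{R_{k+1}}.$$
Now use Lemma 4.2, the bound $\min(1,z)\le\sqrt z$, and the Cauchy–Schwarz inequality. An update of $k$ at time $u\ge t_0$ leaves the two values of $h_k$ different with probability at most $2\sqrt{n\eta}$.

The height $h_k$ changes only at updates of $k$. Condition on the time of the last such update in $(t_0,t_0+t]$, which exists with probability $1-e^{-t}$. This does not affect the law of the process before that time. A union bound over $k$ finishes the proof. ∎

We first treat margins whose ranges are not too far apart.

**Lemma 4.4.** Let $R_2\le\rho R_n$ and $0<\gamma<1$. From every start, the adjacent chain is within total variation $\gamma$ of $\pi$ after time $O(n^2\ln(n\rho/\gamma))$.

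*Proof.* The function $a_k+b_k$ is $1$-Lipschitz for $\|\cdot\|_1$. The diameter of $\Xi$ is at most $2\sum_{j\ge2}R_j\le2nR_2$. So Theorem 2.1 gives
$$\mathbb ED_k(u)\le n^2e^{-u/n^2}R_2\le n^2\rho\, e^{-u/n^2}R_{k+1}.$$
Apply Lemma 4.3. Once the extreme trajectories agree, every trajectory agrees with the stationary one. ∎

The next lemma removes $\rho$. We equilibrate overlapping windows of columns, from the largest columns to the smallest.

**Lemma 4.5.** Let $0<\delta\le1/n$. From the greatest or the least table, the adjacent chain is within total variation $\delta$ of $\pi$ after time $O(n^2\ln(1/\delta))$.

*Proof.* Put $\gamma=\delta/(3n)$, $M=\lceil n/\gamma\rceil$ and $\varepsilon=\gamma/(4Mn^2)$.

*The windows.* Set $k_1=1$. While $k_g<n$, define
$$k_{g+1}=\max\{j:R_j\ge\varepsilon R_{k_g+1}\},\qquad l_g=\max\{j:R_j\ge\varepsilon R_{k_{g+1}}\},$$
and let $B_g=\{k_g,\dots,l_g\}$. Then $k_g<k_{g+1}\le l_g\le k_{g+2}$, where terms after the last are read as $n$. There are fewer than $n$ windows, and $\sum_g|B_g|\le3n$.

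Fix the entries outside $B_g$. The window is then a table problem with sorted columns and smaller row sum $r'\le r$. If $r'=0$, it has a single state. Otherwise the ratio of the ranges of its second and last entries is
$$\frac{\min(s_{k_g+1},r')}{\min(s_{l_g},r')}\le\frac{R_{k_g+1}}{R_{l_g}}\le\varepsilon^{-2}.$$
By Lemma 4.4, running only the updates inside $B_g$ for time $O(|B_g|^2\ln(1/\delta))$ reproduces $H_{B_g}$ up to error $\gamma$, from every start.

Run these stages for $g=1,2,\dots$ in order. Their total duration is $O(n^2\ln(1/\delta))$. By Theorem 2.2, it suffices to show that they end within $\delta$ of $\pi$.

*The induction.* We claim that after stage $g$, the law of $(x_j)_{j<k_{g+1}}$ is within $3g\gamma$ of its law under $\pi$. After the last stage these entries determine the table, so the claim proves the lemma.

Write $B=B_g$ and $k'=k_{g+1}$. Let $A$ and $D$ be the sets of columns to the left and to the right of $B$. At a cost of $3(g-1)\gamma+\gamma$, we may assume that $x_A$ has its law under $\pi$ and that the stage is exactly $H_B$. The entries $z$ in $D$ are arbitrary feasible values, which may depend on $x_A$. Let $\nu$ be the resulting law of $(x_j)_{j<k'}$.

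If $D$ is empty, $\nu$ is exactly the marginal of $\pi$. Otherwise each $j\in D$ has $R_j<\varepsilon R_{k'}<r$, and so $s_j=R_j$. Thus $\sigma:=s(D)\le n\varepsilon R_{k'}$.

Call a table $y$ *good* if $M\sigma\le y_{k'}\le s_{k'}-M\sigma$. By Lemma 2.4(3),
$$\pi(y\text{ is not good})\le2M\sigma\cdot\frac{2n}{R_{k'}}\le\gamma .$$

Fix $x_A$ and $z$, and let $y$ be good with $y_A=x_A$. Compare $m=y(B)$ with the total $m'=r_1-x(A)-z(D)$ that the stage uses. We have $|m-m'|\le\sigma$ and $M\sigma\le m\le s(B)-M\sigma$. Lemma 2.4(1) and the symmetry of $W_B$ give
$$W_B(m')\le\Big(1+\frac n{M\sigma}\Big)^{\sigma}W_B(m)\le e^{\gamma}W_B(m).$$

For fixed $y_A$ and $y_D$, add $m'-m$ to $y_{k'}$. This maps the good fillings of $B$ injectively to fillings of total $m'$, and changes no entry before $k'$. The former have conditional probability $1/W_B(m)$ under $\pi$. The latter have probability $1/W_B(m')$ under $H_B$.

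Averaging over $y_D$ and $z$, we obtain for every vector $v$
$$\nu(v)\ge e^{-\gamma}\,\pi\big((y_j)_{j<k'}=v,\ y\text{ good}\big).$$
So $\nu$ is within $1-e^{-\gamma}(1-\gamma)\le2\gamma$ of the marginal of $\pi$. This proves the claim. ∎

*Proof of Theorem 4.1.* Monotonicity is part of Lemma 4.2. Take $\delta=1/(256n^4)$, and let $t_0=O(n^2\ln n)$ be the time given by Lemma 4.5. For $u\ge t_0$, the laws of $X_u^+$ and $X_u^-$ are within $2\delta$ of each other.

Both $a_k$ and $b_k$ take values in the range of $h_k$, whose length is at most $\sum_{j>k}R_j\le nR_{k+1}$. Therefore $\mathbb ED_k(u)\le4n\delta R_{k+1}$. Lemma 4.3 with $t=\ln(4n)$ shows that coalescence fails by time $t_0+t$ with probability at most
$$\tfrac14+4n^2\sqrt\delta=\tfrac12 .$$

Disjoint time intervals are independent, so the expected continuous coalescence time is $O(n^2\ln n)$. Updates occur at total rate $n-1$, which gives $\mathbb ET_*\le Cn^3\ln n$.

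By Markov's inequality, a block of length $T$ coalesces with probability at least $1/2$. By monotonicity, the two extreme tables detect this event exactly. Algorithm 1 therefore uses at most four blocks on average, and Theorem 2.3 shows that its output has law $\pi$. ∎

## 5 Conclusion

When pairs are chosen without looking at the table and no column is dominant, the restriction to a path in [1, 2] is forced by monotonicity. With heat-bath updates, the factor $n^3$ is then unavoidable in the worst case. The factor $\log N$ can be replaced by $\log n$, and by nothing smaller.

Several questions remain. Our trace argument uses a monotone update function, and does not cover updates that are only stochastically monotone. We do not know for which margins a state-dependent choice of pairs, as in the remark in Section 3.2, gives a faster monotone sampler. We have also not treated the discretized Dirichlet distribution, the second model of [1].
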